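\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\su}{\mathsf{u}}
\newcommand{\sfc}{\mathsf{c}}
\newcommand{\sz}{\mathsf{z}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\dfs}{\mathrm{DFS}}
\newcommand{\pth}{\mathrm{path}}
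\newcommand{\loads}{\mathrm{loads}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{Inference Auctions Beyond Depth-First Search}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An inference auction sells positions in an LLM serving queue while keeping the KV cache hit rate optimal. The auction of Harris, Prasad, Trockman, Haghtalab, and Jordan maximizes welfare over depth-first schedules of the prefix tree, which can yield only half the welfare of the best cache-optimal schedule. We give a deterministic, truthful, polynomial-time approximation scheme that competes with \emph{all} cache-optimal schedules. Let $K$ be the cache capacity and $L$ the longest prompt length. For any fixed $\eps,\delta>0$, our auction is cache-optimal at capacity $K$, is never worse than the depth-first auction, and obtains a $1-\eps$ fraction of the optimal welfare at capacity $K-\delta L$. The result extends to any target hit rate. For algorithms polynomial in the size of the radix tree, the margin $\delta L$ is necessary: without it, beating $1/2$ is NP-hard. For $K>2L$ we also give a quasilinear-time auction, truthful in expectation, with ratio $3/4-L/(2K)$ and no margin.
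\end{abstract}

\section{Introduction}

An LLM server under load has to choose an order for its queued requests. The order decides who waits. It also decides how much work there is, because a prompt can reuse the key-value (KV) entries of an earlier prompt only while they remain cached. Harris et al.~\cite{harris} proposed selling this order through an \emph{inference auction}. Their main theorem (Theorem~3.1 there) shows that sorting sibling subtrees by average bid maximizes welfare among the depth-first-search (DFS) schedules of the radix tree of prompts. DFS schedules are cache-optimal, meaning that no token of the tree is computed twice, and Vickrey--Clarke--Groves (VCG) payments make the auction truthful.

Depth-first order is sufficient for cache optimality, but it is not necessary. A DFS schedule needs room for just one prompt, so the DFS auction gains nothing from a larger cache. In one workload of~\cite{harris} this restriction costs $20\%$ of welfare without improving the hit rate, and in the worst case it costs half.

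We remove the restriction. Write $K$ for the cache capacity, $L$ for the length of the longest prompt, and $\opt(K)$ for the largest welfare of any schedule that is cache-optimal at capacity $K$. To our knowledge, the best previous guarantee against $\opt(K)$ is the factor $1/2$ that follows from~\cite{harris}. We make three contributions.

\textbf{A Truthful Approximation Scheme (Sections~\ref{sec:env} and~\ref{sec:ptas}).}
For any $\eps,\delta>0$ we design a deterministic truthful auction that is cache-optimal at capacity $K$ and has welfare at least $(1-\eps)\opt(K-\delta L)$. On every input it does at least as well as the DFS auction. Given the radix tree of $n$ requests, it runs in time $(n/\delta)^{O(1/(\eps\delta))}$. The main step is a structure theorem: any schedule can be imitated by a constant number of passes over one fixed DFS order, with nearly the same priority for every request, nearly the same memory, and no additional cache misses. This also covers providers who tolerate some recomputation, so it approximates the whole trade-off between welfare and hit rate.

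\textbf{A Quasilinear-Time Auction (Section~\ref{sec:fast}).}
Two passes already beat the factor $1/2$. For $K>2L$ we give a randomized auction that is truthful in expectation, is always cache-optimal, and has expected welfare at least $(\frac34-\frac{L}{2K})\opt(K)$. Its schedule is computed from the tree in $O(n\log n)$ time.

\textbf{Hardness (Section~\ref{sec:hard}).}
Computing $\opt(K)$ is strongly NP-hard. If the lengths in the tree are given in binary, then even a $(\frac12+\eta)$-approximation is NP-hard for every $\eta>0$. In that model, an arbitrarily small margin $\delta L$ moves the achievable ratio from $1/2$ to $1-\eps$.

\section{Feasible Schedules and the Bidding Environment}\label{sec:env}

We use the bidding environment of~\cite{harris} and make the cache capacity explicit.

\textbf{Requests and the Radix Tree.}
A batch $\cR$ has $n\ge2$ requests, partitioned among $m$ users, and $M$ prompt tokens in total. The requests are the leaves of the radix tree $\sT$. Non-branching paths are contracted, so $\sT$ has fewer than $2n$ nodes. A node $\su$ has children $\cC(\su)$ and a set $\cL(\su)$ of requests below it. Its \emph{length} $\ell(\su)\in\mathbb Z_{\ge0}$ is the number of tokens on the edge entering it, and the root carries the prefix common to all prompts. For a set $X$ of nodes, $\ell(X)$ is its total length. Let $\pth(r)$ be the set of nodes from the root to $r$, so that $L=\max_r\ell(\pth(r))$. We assume that prompts are nonempty and that $K\ge L$.

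\textbf{Values and Priority.}
A schedule is a bijection $\sigma:\cR\to[n]$. It gives request $r$ the priority $x_r(\sigma)=(n-\sigma(r))/(n-1)$. Each request has a private value $v_r\ge0$ and a bid $b_r\ge0$. A user's utility is the sum of $v_rx_r$ over the user's requests, minus the payment. The reported welfare is $W(\sigma)=\sum_rb_rx_r(\sigma)$, and $B=\sum_rb_r$ is the total bid. We call an auction \emph{truthful} if bidding one's true value vector is a dominant strategy, doing so gives nonnegative utility, and all payments are nonnegative.

\textbf{The Cache.}
We count prompt tokens only, and we let the scheduler choose what to evict. A set of nodes is \emph{closed} if it contains all ancestors of its members.

\begin{definition}[Execution]
An execution of $\sigma$ is a sequence $X_1,\dots,X_n$ of closed sets with $\pth(r)\subseteq X_{\sigma(r)}$ for every $r$. A \emph{stay} of $\su$ is a maximal interval of positions $t$ with $\su\in X_t$. The \emph{footprint} of the execution is $\max_t\ell(X_t)$. Its \emph{overhead} is
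\[
\sum_{\su}\ell(\su)\,(\text{number of stays of }\su-1).
\]
\end{definition}

The overhead counts recomputed tokens, so the hit rate is $1-(\ell(\sT)+\text{overhead})/M$.

\begin{definition}[Feasible Schedules]
$\cF(K,\Lambda)$ is the set of schedules that have an execution with footprint at most $K$ and overhead at most $\Lambda$. We write $\opt(K,\Lambda)$ for their maximum welfare, or $0$ if there are none. The \emph{cache-optimal} schedules are $\cF(K)=\cF(K,0)$, and $\opt(K)=\opt(K,0)$.
\end{definition}

Say that $\su$ is \emph{live} at position $t$ if $\min\sigma(\cL(\su))\le t\le\max\sigma(\cL(\su))$. An execution without overhead must hold every live node of positive length, and the live nodes themselves form an execution without overhead. Hence
\begin{equation}\label{eq:live}
\sigma\in\cF(K)\iff\text{at every position, the live nodes have total length at most }K.
\end{equation}
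Evicting single tokens instead of nodes would give the same condition, since all tokens on an edge serve the same requests.

The set $\cD(\sT)$ of DFS schedules consists of those in which every $\cL(\su)$ is contiguous. In such a schedule only the current path is live, so $\cD(\sT)\subseteq\cF(L)$; this is Theorem~3.1 of~\cite{sglang}. Let $W_{\dfs}$ be the largest welfare in $\cD(\sT)$. By Theorem~3.1 of~\cite{harris}, the average-bid rule attains $W_{\dfs}$ in $O(n\log n)$ time given $\sT$. The inequalities below come from the reversal argument of~\cite{harris}. We add that they are tight against cache-optimal schedules.

\begin{proposition}\label{prop:half}
For $K\ge L$ and $\Lambda\ge0$ we have $B/2\le W_{\dfs}\le\opt(K,\Lambda)\le B$. There are instances with $K/L\to\infty$ and $W_{\dfs}/\opt(K-L)\to1/2$.
\end{proposition}

\section{Near-Optimal Inference Auctions}\label{sec:ptas}

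VCG payments need not be truthful when paired with an approximation algorithm. We therefore look for a family of schedules that is fixed before the bids arrive, nearly covers $\cF(K,\Lambda)$, and can be searched exactly. Section~\ref{sec:passes} describes the family, and Section~\ref{sec:auction} turns it into an auction.

\subsection{Imitating Any Schedule with Few Passes}\label{sec:passes}

Fix one DFS schedule, independent of the bids, and call it the \emph{reference order}.

\begin{definition}[Plan]
A $Q$-pass plan consists of a labeling $\phi:\cR\to[Q]$ and closed sets $Z_1,\dots,Z_Q$. We say that the nodes of $Z_j$ are \emph{pinned} in pass $j$. The schedule $\sigma_\phi$ sorts requests by label and breaks ties by the reference order. While $r$ is served, the cache holds $Z_{\phi(r)}\cup\pth(r)$, and the \emph{footprint} of the plan is the largest length of such a set.

Let $\loads(\su)$ be the number of maximal runs of consecutive passes that pin $\su$, plus the number of passes that contain a request of $\cL(\su)$ but do not pin $\su$. The \emph{cost} of the plan is $\sum_{\su}\ell(\su)(\loads(\su)-1)$.
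\end{definition}

Within one pass the requests of $\cL(\su)$ are contiguous. So $\su$ has at most $\loads(\su)$ stays, and the overhead of a plan is at most its cost.

To see why few passes suffice, cut an arbitrary schedule into $q$ phases. Reordering a phase changes each priority by at most $1/q$. During a phase, the cache releases some prefixes inherited from earlier phases and acquires others for later phases. We move all the releasing to the front of the phase and all the acquiring to the back. Free memory then rises and falls once, and the requests that need the most working space belong in the middle. Rounding this need to $k$ levels gives $2k$ passes per phase.

\begin{theorem}\label{thm:structure}
Let $\sigma\in\cF(K,\Lambda)$ and let $q,k$ be positive integers. There is a $2qk$-pass plan with footprint at most $K+L/k$ and cost at most $\Lambda$ such that $|x_r(\sigma_\phi)-x_r(\sigma)|\le1/q$ for every request $r$.
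\end{theorem}

\subsection{Computing the Schedule and the Payments}\label{sec:auction}

Given $\eps,\delta\in(0,1]$, set
\[
q=\lceil2/\eps\rceil,\qquad k=\lceil2/\delta\rceil,\qquad Q=2qk,\qquad\theta=\frac{L}{2nk}.
\]
Let $\hat\ell(\su)$ be $\ell(\su)$ rounded up to a multiple of $\theta$. Let $\cG$ be the set of schedules of $Q$-pass plans whose footprint under $\hat\ell$ is at most $K$ and whose cost under $\ell$ is at most $\Lambda$. The part of a plan inside a subtree interacts with the rest through only $O(Q)$ numbers, which allows dynamic programming.

\begin{lemma}\label{lem:dp}
Given $\sT$, one can find a plan that maximizes $W$ over $\cG$, or report that $\cG$ is empty, in $(\Lambda+1)^2(nk)^{O(Q)}$ arithmetic operations.
\end{lemma}

\begin{definition}[Multi-Pass Auction]
Serve the better of the schedule from Lemma~\ref{lem:dp} and the average-bid DFS schedule. Let $\vx(\vb)$ be its priority vector, and let $\cX$ be the set of priority vectors of $\cG\cup\cD(\sT)$. Let $\vb^{-i}$ be the bid vector with user $i$'s bids replaced by zeros. User $i$ pays
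\begin{equation}\label{eq:vcg}
p_i(\vb)=\max_{\vx\in\cX}\langle\vb^{-i},\vx\rangle-\langle\vb^{-i},\vx(\vb)\rangle.
\end{equation}
\end{definition}

\begin{theorem}[Main Theorem]\label{thm:main}
Let $K\ge L$, let $\Lambda\ge0$ be an integer, and let $\eps,\delta\in(0,1]$. The multi-pass auction is deterministic and truthful. Its schedule $\sigma$ lies in $\cF(K,\Lambda)$ and satisfies
\[
W(\sigma)\ \ge\ \max\bigl\{W_{\dfs},\ (1-\eps)\,\opt(K-\delta L,\Lambda)\bigr\}.
\]
Given $\sT$, the schedule, its execution, and all payments are computed in $(\Lambda+1)^2(n/\delta)^{O(1/(\eps\delta))}$ arithmetic operations.
\end{theorem}

For $\Lambda=0$ the schedule is cache-optimal and the operation count does not depend on the prompt lengths. In general one may assume $\Lambda\le M$, because $\cF(K,M)$ contains every schedule.

\textbf{Comparing at Equal Capacity.}
The auction never uses more than $K$ tokens of cache; the margin appears only in the benchmark. It matters little for large caches, and it matters for few capacities overall.

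\begin{corollary}\label{cor:equal}
Fix the batch and the bids.
\begin{enumerate}
\item For $\Lambda=0$ and every $K\ge L$, the welfare of the multi-pass auction is at least $(1-\eps-18\sqrt{L/K})\,\opt(K)$.
\item For each $\Lambda$, the welfare is at least $(1-2\eps)\opt(K,\Lambda)$ for all but at most $2\lceil\delta L\rceil/\eps$ integers $K\ge L$.
\end{enumerate}
\end{corollary}

\section{A Quasilinear-Time Inference Auction}\label{sec:fast}

The exponent in Theorem~\ref{thm:main} is large. We now beat the factor $1/2$ at nearly the speed of the DFS auction.

\textbf{Two-Pass Lotteries.}
Given $A\subseteq\cR$, serve $A$ and then its complement. A fair coin decides whether both passes follow the reference order or both reverse it. Request $r$ precedes $s$ with probability $\frac12(1+\one[r\in A]-\one[s\in A])$, so
\begin{equation}\label{eq:lottery}
\E[x_r]=\frac12+\frac{n\one[r\in A]-|A|}{2(n-1)},\qquad
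\E[W]=\frac B2+\frac{n}{2(n-1)}\,G(A),
\end{equation}
where $G(A)=\sum_{r\in A}(b_r-B/n)$. Let $S(A)$ be the set of nodes with requests both inside and outside $A$. Any other node is live only while it lies on the current path. Both outcomes of the coin therefore lie in $\cF(\ell(S(A))+L)$.

\textbf{Choosing the First Pass.}
Expected welfare is linear in the indicator vector of $A$. We maximize it over distributions with $\E[\ell(S(A))]\le K-2L$, which is a fractional knapsack problem on the tree. We then draw a set that has the same marginals and always satisfies $\ell(S(A))\le K-L$. Keeping the marginals exact is what preserves truthfulness.

\begin{theorem}\label{thm:fast}
For $K>2L$ there is a randomized auction that is truthful in expectation and always returns a schedule in $\cF(K)$. Its expected welfare is at least $W_{\dfs}$, and also at least
\[
\frac B2+\Bigl(\frac12-\frac LK\Bigr)\Bigl(\opt(K)-\frac B2\Bigr)\ \ge\ \Bigl(\frac34-\frac{L}{2K}\Bigr)\opt(K).
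\]
Given $\sT$, the schedule and each payment take $O(n\log n)$ arithmetic operations.
\end{theorem}

A random DFS schedule has expected welfare $B/2$. With a large cache, the auction thus collects almost half of the possible gain over ignoring the bids. On the instances of Proposition~\ref{prop:half}, the DFS auction collects a vanishing share of that gain. To keep the total time at $O(n\log n)$, one can charge a single uniformly random user $m$ times that user's payment. This leaves expected utilities unchanged.

\section{Hardness of Welfare Maximization}\label{sec:hard}

Theorem~\ref{thm:main} gives up a little welfare and a little capacity. Our first lower bound rules out an exact solution.

\begin{theorem}\label{thm:nphard}
Computing $\opt(K)$ is NP-hard, even when prompts are written out in full, bids are polynomially bounded integers, and distinct prompts share no prefix. Unless $\mathrm P=\mathrm{NP}$, the guarantee of Theorem~\ref{thm:main} cannot be met in time polynomial in the input size, $1/\eps$, and $1/\delta$.
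\end{theorem}

The second shows that the margin cannot be dropped from a theorem whose run-time, like ours for $\Lambda=0$, is polynomial in the size of the tree.

\begin{theorem}\label{thm:halfhard}
Suppose that the input is the tree $\sT$, with the lengths and $K\ge L$ written in binary. For every $\eta>0$, it is NP-hard to find a schedule in $\cF(K)$ with welfare at least $(\frac12+\eta)\opt(K)$, even when all bids are $0$ or $1$.
\end{theorem}

The factor $1/2$ of the DFS auction is therefore best possible in this model. The reduction uses exponentially long prompts, so it does not exclude a better ratio in time polynomial in $M$.

\section{Related Work}

\textbf{Inference Auctions and Prefix-Aware Serving.}
The closest work is that of Harris et al.~\cite{harris}. The bidding model, the average-bid rule, and the use of zero bids in the pivot term of~\eqref{eq:vcg} are taken from there. Zheng et al.~\cite{sglang} proved that DFS schedules are cache-optimal. He~\cite{he} optimizes the order of chunks inside prompts and then serves requests depth-first. Dexter et al.~\cite{dexter} study latency constraints when only the previous prompt is cached. Their NP-hardness proof, like that of Theorem~\ref{thm:nphard}, packs requests into forced windows.

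\textbf{Priority Classes.}
Wilson~\cite{wilson} showed that a few priority classes capture most of the gain from efficient rationing. McAfee~\cite{mcafee} showed that two classes capture half of it under hazard-rate conditions. Theorems~\ref{thm:structure} and~\ref{thm:fast} are in the same spirit. The new difficulty is that each boundary between classes uses memory, and so does the order inside a class.

\textbf{Truthful Approximation.}
Exact optimization over a bid-independent range with VCG payments is the maximal-in-range method of Nisan and Ronen~\cite{nisanronen}. Dobzinski and Nisan~\cite{dn} used it to obtain an approximation scheme for multi-unit auctions. Section~\ref{sec:fast} follows the randomized version of the method~\cite{lavi,dd}.

\textbf{Scheduling on Trees.}
Ordering subtrees by their peak memory is a classical idea in tree pebbling~\cite{liu}. The knapsack problem on trees is studied by Johnson and Niemi~\cite{jn}, and our computation for its fractional version is a form of Horn's algorithm~\cite{horn}.

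\section{Conclusion}

A truthful inference auction can use spare cache to raise welfare at no cost in hit rate. A constant number of passes comes arbitrarily close to every schedule that fits in a slightly smaller cache, and two passes already improve the worst-case guarantee. Our results are theoretical, and they assume that eviction follows the plan instead of a least-recently-used rule.

Two questions remain open. We do not know whether the margin can be removed at every capacity in time polynomial in $M$. We also do not know whether Theorem~\ref{thm:main} holds with run-time $f(\eps,\delta)\,n^{O(1)}$ for $\Lambda=0$.

\appendix

\section{Appendix for Section~\ref{sec:env}: Feasible Schedules and the Bidding Environment}

\begin{proof}[Proof of Proposition~\ref{prop:half}]
The reverse of a DFS schedule is a DFS schedule, and their welfares sum to $B$. This gives the first inequality. The others follow from $\cD(\sT)\subseteq\cF(L)$ and $x_r\le1$.

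For tightness, take $g$ distinct one-token prompts and $K=g+1$. Each prompt is submitted $g$ times, once with bid $1$ and otherwise with bid $0$. Every schedule lies in $\cF(K-L)$. Serving the positive bids first gives welfare $B(1-\frac1{2(g+1)})$. In a DFS schedule, the $i$th positive bid has position at least $(i-1)g+1$, so $W_{\dfs}\le B(1-\frac g{2(g+1)})$. Now let $g\to\infty$.
\end{proof}

\section{Appendix for Section~\ref{sec:ptas}: Near-Optimal Inference Auctions}

\subsection{The Structure Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Fix an execution $X_1,\dots,X_n$ of $\sigma$ with footprint at most $K$ and overhead at most $\Lambda$. We may assume that each leaf is cached only at its own position, since removing it elsewhere increases neither quantity. We regard a stay as a node together with an interval. Because each $X_t$ is closed, a stay of a node is contained in one stay of each of its ancestors.

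Cut the positions into at most $q$ consecutive \emph{phases}, each of at most $\lceil n/q\rceil$ positions. A stay is \emph{short} if it lies inside one phase, and \emph{long} otherwise. Relative to a phase that it meets, a long stay is \emph{closing} if it ends in that phase, \emph{opening} if it begins there, and \emph{passing} otherwise.

\textit{Blocks.}
For a request $r$, consider the stays that contain $\sigma(r)$ and belong to nodes of $\pth(r)$. They are nested and shrink from the root to the leaf, and the last one is short. The first short one is the \emph{anchor} of $r$. The long ones above it are the \emph{supports} of $r$. The part of $\pth(r)$ from the anchor's node down is the \emph{tail} of $r$.

A \emph{block} is the set of all requests with a given anchor. Its requests lie in one phase and have the same supports. Choose a request with the longest tail as the block's \emph{witness}. Give the block a \emph{class} $i\in[k]$ such that this tail has length in $[(i-1)L/k,\,iL/k]$.

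A closing stay contains a position before the phase and none after it, and the reverse holds for an opening stay. Neither can contain the other. Since supports are nested, no block has both a closing and an opening support. Call a block \emph{late} if it has an opening support, and \emph{early} otherwise. Thus the supports of an early block are closing or passing, and those of a late block are opening or passing.

\textit{The plan.}
Each phase in turn receives $2k$ passes. The first $k$ serve its early blocks of classes $1,2,\dots,k$. The last $k$ serve its late blocks of classes $k,k-1,\dots,1$. The early pass of class $i$ \emph{retains}
\begin{itemize}
\item every passing stay of the phase, and
\item every support of an early block of the phase whose class is at least $i$.
\end{itemize}
The late pass of class $i$ is defined in the same way with late blocks. A pass pins the nodes of the stays it retains. If there are fewer than $q$ phases, the remaining passes are empty and pin nothing.

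The pinned sets are closed. Indeed, the parent's stay above a passing stay is passing, and the parent's stay above a support is a support of the same block. Each request remains within the positions of its phase, so it moves by at most $\lceil n/q\rceil-1\le(n-1)/q$ positions. This proves the claim on priorities.

\textit{Footprint.}
Let $r$ be served in an early pass of class $i$ with pinned set $Z$. All supports of $r$ are retained. So $\pth(r)\setminus Z$ lies in the tail of $r$, and
\[
\ell(Z\cup\pth(r))\le\ell(Z)+iL/k.
\]
Consider the witnesses of the early blocks of this phase with class at least $i$; the block of $r$ is one of these. Let $t$ be the earliest position of such a witness under $\sigma$. Every retained stay contains $t$. This is clear for passing stays. A retained closing stay begins before the phase and contains the position of one of these witnesses, which is at least $t$.

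Hence $Z\subseteq X_t$. The set $X_t$ also contains the tail of the witness at position $t$, which has length at least $(i-1)L/k$. This tail is disjoint from $Z$, because at position $t$ its nodes are in short stays and the nodes of $Z$ are in long ones. Therefore $\ell(Z)+(i-1)L/k\le K$, and so $\ell(Z\cup\pth(r))\le K+L/k$.

For a late pass, let $t$ be the latest position of a witness of a late block of the phase with class at least $i$. Every retained opening stay begins no later than $t$ and ends after the phase. The same argument applies.

\textit{Cost.}
Fix a node $\su$. A long stay of $\su$ is retained by a final segment of the passes of its first phase, by all passes of the phases in between, and by an initial segment of the passes of its last phase. These passes are consecutive. So the number of maximal runs of passes that pin $\su$ is at most the number of long stays of $\su$.

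Now suppose that a pass contains $r\in\cL(\su)$ and does not pin $\su$. The stay of $\su$ at $\sigma(r)$ is then short, since the supports of $r$ are retained. All requests of $\cL(\su)$ served during one short stay of $\su$ share their stays at $\su$ and above. They thus have the same anchor and go to the same pass. So the number of such passes is at most the number of short stays of $\su$.

Altogether $\loads(\su)$ is at most the number of stays of $\su$, and the cost is at most $\Lambda$.
\end{proof}

\subsection{Algorithm for Computing the Best Plan}

\begin{proof}[Proof of Lemma~\ref{lem:dp}]
Make $\sT$ binary by inserting nodes of length zero, keeping the reference order. This does not change $\cG$. A plan extends to the new tree by pinning each new node whenever its nearest original ancestor is pinned, and a plan on the new tree restricts to the old one.

A \emph{partial plan} at $\su$ is a plan on the subtree rooted at $\su$. Its \emph{signature} consists of:
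\begin{itemize}
\item the set $J\subseteq[Q]$ of passes that pin $\su$;
\item for each $j$, the number $N_j$ of requests with label $j$;
\item for each $j$, the $\hat\ell$-length $Y_j$ of the nodes pinned in pass $j$;
\item for each $j$, the largest $\hat\ell$-length $H_j$ of the nodes not pinned in pass $j$ on a path from $\su$ to a request with label $j$, where $H_j=-\infty$ if $N_j=0$;
\item the cost $\omega$ of the partial plan.
\end{itemize}
Note that $J$ and $N$ determine $\loads(\su)$. Since $\loads\ge1$ at every node, costs only grow towards the root, and we discard signatures with $\omega>\Lambda$.

Let $\su$ have children $\sfc'$ and $\sfc''$ in reference order. A partial plan at $\su$ is exactly a pair of partial plans at the children together with a set $J\supseteq J'\cup J''$. Its signature is given by
\begin{align*}
N_j&=N_j'+N_j'',& Y_j&=Y_j'+Y_j''+\hat\ell(\su)\one[j\in J],\\
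H_j&=\max\{H_j',H_j''\}+\hat\ell(\su)\one[j\notin J],& \omega&=\omega'+\omega''+\ell(\su)(\loads(\su)-1).
\end{align*}

In a full plan, the requests of $\cL(\su)$ with label $j$ occupy consecutive positions $o_j+1,\dots,o_j+N_j$ in reference order. Consider a signature $s$ and an integer vector $o$ with $0\le o_j\le n-N_j$. Let $D_{\su}(s,o)$ be the maximum of $\sum_{r\in\cL(\su)}b_r(n-\text{position of }r)$ over partial plans with signature $s$, with positions assigned in this way. It is $-\infty$ if there is no such partial plan. At a leaf we compute it by enumerating the label and $J$. At an internal node,
\[
D_{\su}(s,o)=\max\bigl\{D_{\sfc'}(s',o)+D_{\sfc''}(s'',o+N')\bigr\},
\]
where the maximum is over all $s',s''$ that combine to $s$.

At the root, the rounded footprint is $\max_j(Y_j+H_j)$ and the true offsets are $o_j=\sum_{i<j}N_i$. Maximizing $D_{\mathrm{root}}(s,o)$ with these offsets, over signatures of rounded footprint at most $K$, gives $(n-1)\max_{\cG}W$. Backtracking recovers a plan.

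Each $Y_j$ and each finite $H_j$ is a multiple of $\theta$ between $0$ and $2nL=4n^2k\theta$. A node therefore has at most $2^Q(n+1)^Q(4n^2k+2)^{2Q}(\Lambda+1)$ signatures and at most $(n+1)^Q$ offset vectors. Enumerating $(s',s'',J,o)$ at each of the fewer than $2n$ nodes gives the stated bound.
\end{proof}

\subsection{Truthfulness and Welfare}

We include the standard VCG argument for a restricted range.

\begin{lemma}\label{lem:vcg}
Let $\cX\subseteq[0,1]^n$ be nonempty, compact, and independent of the bids. Suppose that an auction's (expected) priority vector $\vx(\vb)$ maximizes $\langle\vb,\cdot\rangle$ over $\cX$. Then the payments~\eqref{eq:vcg} make it truthful (in expectation).
\end{lemma}

\begin{proof}
Payments are nonnegative because $\vx(\vb)\in\cX$. Let $\vb^*$ consist of user $i$'s true values and the other users' bids. The utility of user $i$ is $\langle\vb^*,\vx(\vb)\rangle-\max_{\cX}\langle\vb^{-i},\cdot\rangle$. The second term does not depend on $i$'s report, and the truthful report maximizes the first. The resulting utility is nonnegative since $\vb^*\ge\vb^{-i}$ coordinatewise.
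\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The set $\cG\cup\cD(\sT)$ does not depend on the bids. The auction maximizes $W$ over it by Lemma~\ref{lem:dp} and Theorem~3.1 of~\cite{harris}. It is therefore truthful by Lemma~\ref{lem:vcg}, and its welfare is at least $W_{\dfs}$. Its schedule is feasible because $\hat\ell\ge\ell$ and overhead is at most cost. The schedule and the payments require $m+1\le n+1$ optimizations, which gives the run-time.

If $K-\delta L<L$, then $\opt(K-\delta L,\Lambda)=0$ and we are done. Otherwise apply Theorem~\ref{thm:structure} to an optimal $\sigma^*\in\cF(K-\delta L,\Lambda)$. Rounding adds at most $2n\theta=L/k$ to the length of any set of nodes. The resulting plan thus has rounded footprint at most $K-\delta L+2L/k\le K$, and its schedule lies in $\cG$. By Proposition~\ref{prop:half}, its welfare is at least
\[
W(\sigma^*)-B/q\ \ge\ W(\sigma^*)-\eps B/2\ \ge\ (1-\eps)W(\sigma^*).\qedhere
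\]
\end{proof}

\subsection{Comparing at Equal Capacity}

\begin{lemma}\label{lem:large}
For $K\ge L$ we have $\opt(K-L)\ge(1-18\sqrt{L/K})\,\opt(K)$.
\end{lemma}

\begin{proof}
Put $\rho=\sqrt{L/K}$. We may assume $\rho\le1/18$, so that $K\ge10L$. Take an optimal $\sigma\in\cF(K)$ and set $q=\lceil1/(4\rho)\rceil$. Cut $\sigma$ into phases as before, and label each request with the index of its phase. Let $S_j$ be the set of nodes that have both a request with label at most $j$ and a request with label greater than $j$. By~\eqref{eq:live}, $\ell(S_j)\le K$.

\textit{Trimming.}
For $j=1,\dots,q-1$ in turn, do the following if the current labels give $\ell(S_j)>K-2L$. List all nodes in postorder. Greedily cut the list into intervals in which the nodes of $S_j$ have total length in $[3L,4L)$, leaving a remainder in which that length is below $3L$. There are more than $(K-5L)/(4L)\ge K/(8L)$ intervals. Choose one uniformly at random. In each maximal subtree contained in it, give all requests the current label of one of them.

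If a node of the interval has its subtree only partly inside the interval, then that subtree contains the interval's first node. Such nodes lie on one path from the root and have total length at most $L$. So the step removes length at least $2L$ from $S_j$. It adds no node to any $S_{j'}$, since the set of labels below a node either shrinks or becomes a singleton. In the end $\ell(S_j)\le K-2L$ for all $j$. Each request is relabeled with probability at most $8qL/K$.

\textit{Scheduling.}
Build a schedule $\tau$ that serves the labels in increasing order. For label $j$, take the maximal subtrees whose requests all have label $j$, and serve each in DFS order. Serve first those with no ancestor in $S_j\setminus S_{j-1}$, and then the others.

A node with several labels that is live during label $j$ lies in $S_{j-1}\cup S_j$. A node of $S_j\setminus S_{j-1}$ has smallest label $j$ and some larger label. A node of $S_{j-1}\setminus S_j$ has largest label $j$ and some smaller label. Label sets are nested along a path, so no subtree has ancestors of both kinds. Hence the live nodes off the current path lie in $S_{j-1}$ during the first part and in $S_j$ during the second. This shows $\tau\in\cF(K-L)$.

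If two requests lie in different phases of $\sigma$ and neither is relabeled, then $\tau$ keeps their order. Thus
\[
\E[x_r(\tau)]\ \ge\ x_r(\sigma)-1/q-16q\rho^2\ \ge\ x_r(\sigma)-8\rho-16\rho^2\ \ge\ x_r(\sigma)-9\rho.
\]
Some outcome therefore has welfare at least $\opt(K)-9\rho B\ge(1-18\rho)\opt(K)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:equal}]
Part 1 follows from Theorem~\ref{thm:main}, Lemma~\ref{lem:large}, and $\delta\le1$.

For part 2, assume $B>0$ and put $d=\lceil\delta L\rceil$. On $K\ge L$, the function $f(K)=\ln\opt(K,\Lambda)$ is nondecreasing, and its total increase is at most $\ln2$ by Proposition~\ref{prop:half}. Telescoping over integers gives $\sum_{K\ge L+d}(f(K)-f(K-d))\le d\ln2$. So at most $d/\eps$ terms exceed $\eps$. Exclude these capacities and the $d$ capacities below $L+d$. At every other capacity the ratio is at least $(1-\eps)e^{-\eps}\ge1-2\eps$.
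\end{proof}

\section{Appendix for Section~\ref{sec:fast}: A Quasilinear-Time Inference Auction}

Put $\kappa=K-2L>0$. Call a distribution over subsets of $\cR$ \emph{admissible} if $\E[\ell(S(A))]\le\kappa$. Write $G(\su)=G(\cL(\su))$ and $[z]_+=\max\{z,0\}$. Define the \emph{profit} of an internal node as
\[
\pi(\su)=\sum_{\sfc\in\cC(\su)}[G(\sfc)]_+-[G(\su)]_+\ \ge\ 0.
\]
For a closed set $P$ of internal nodes, the maximal subtrees outside $P$ partition $\cR$. Let $A(P)$ be the union of the parts with positive $G$. Since $G(\mathrm{root})=0$, telescoping gives $G(A(P))=\pi(P)$. For any $A$, the set $S(A)$ is a closed set of internal nodes, and $A$ is a union of the parts it defines. Hence
\begin{equation}\label{eq:profit}
G(A)\le\pi(S(A)).
\end{equation}

\begin{lemma}\label{lem:lp}
In $O(n\log n)$ operations one can find closed sets $P_0\subseteq P_1$ of internal nodes and $\lambda\in[0,1]$ with the following properties.
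\begin{enumerate}
\item $(1-\lambda)\ell(P_0)+\lambda\ell(P_1)\le\kappa$, and $\lambda=0$ if $\ell(P_0)=\ell(P_1)$.
\item Choosing $A(P_1)$ with probability $\lambda$ and $A(P_0)$ otherwise maximizes $\E[G(A)]$ among admissible distributions.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\mu\ge0$, let $\psi(\mu)$ be the maximum of $\pi(P)-\mu\ell(P)$ over closed sets $P$ of internal nodes. Then $\psi=\psi_{\mathrm{root}}$, where $\psi_{\su}=0$ at leaves and otherwise
\[
\psi_{\su}(\mu)=\Bigl[\pi(\su)-\mu\ell(\su)+\sum_{\sfc\in\cC(\su)}\psi_{\sfc}(\mu)\Bigr]_+.
\]
These functions are convex, nonincreasing, and piecewise linear. Store each as its last linear piece together with a mergeable max-heap of its breakpoints and slope changes. A sum merges the heaps. Taking the positive part deletes some of the largest breakpoints and inserts at most one. There are $O(n)$ heap operations in total, so we obtain $\psi$ in $O(n\log n)$ operations.

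Let $\mu^*\ge0$ minimize $\kappa\mu+\psi(\mu)$. The maximizing sets at $\mu^*$ include a smallest one $P_0$ and a largest one $P_1$. They are found from the root down, by continuing while the expression in brackets is positive or nonnegative, respectively. The right derivative of $\psi$ at $\mu^*$ is $-\ell(P_0)$, so $\ell(P_0)\le\kappa$. If $\mu^*>0$, the left derivative is $-\ell(P_1)$, so $\ell(P_1)\ge\kappa$.

Take $\lambda=0$ if $\mu^*=0$ or $\ell(P_0)=\ell(P_1)$. Otherwise choose $\lambda$ to give equality in property 1. In all cases,
\[
(1-\lambda)\pi(P_0)+\lambda\pi(P_1)=\psi(\mu^*)+\kappa\mu^*.
\]
The mixture is admissible because $S(A(P))\subseteq P$. By~\eqref{eq:profit}, every admissible distribution has $\E[G(A)]\le\psi(\mu^*)+\mu^*\E[\ell(S(A))]\le\psi(\mu^*)+\kappa\mu^*$.
\end{proof}

\begin{lemma}\label{lem:round}
In $O(n)$ further operations one can sample a set $A$ that always has $\ell(S(A))\le K-L$ and contains each request with the same probability as the mixture of Lemma~\ref{lem:lp}.
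\end{lemma}

\begin{proof}
If $\lambda=0$, return $A(P_0)$. Otherwise let $U=P_1\setminus P_0$ and $\Delta=\ell(U)>0$. For each request $r$, let $y_r\in[0,\Delta]$ be the total length of the nodes of $U$ that precede $r$ in preorder. Draw $\xi$ uniformly from $[0,\Delta)$, and \emph{select} $r$ if
\[
y_r\le\xi+\lambda\Delta-\Delta\qquad\text{or}\qquad\xi\le y_r\le\xi+\lambda\Delta.
\]
This is a uniformly placed arc of length $\lambda\Delta$ on a circle of length $\Delta$, so each request is selected with probability $\lambda$. Let $A$ agree with $A(P_1)$ on selected requests and with $A(P_0)$ on the rest. The marginals are as claimed.

The requests below a node outside $P_1$ agree in $y_r$, in membership of $A(P_0)$, and in membership of $A(P_1)$. Such a node is not in $S(A)$. Neither is a node of $U$ with no selected request below it. It remains to bound the length of the nodes of $U$ above selected requests.

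The nodes above requests of the first kind precede the last such request in preorder. They contribute at most $[\xi+\lambda\Delta-\Delta]_+$. If there are requests of the second kind, let $r$ and $s$ be the first and the last. A node above one of them is an ancestor of $r$ or lies between $r$ and $s$ in preorder. These nodes contribute at most $L+y_s-y_r\le L+\min\{\lambda\Delta,\Delta-\xi\}$. The two bounds sum to $L+\lambda\Delta$. Therefore
\[
\ell(S(A))\le\ell(P_0)+\lambda\Delta+L\le\kappa+L=K-L.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
Let $\cX$ contain the priority vectors of all DFS schedules and the expected priority vectors of two-pass lotteries under all admissible distributions. This set is compact and independent of the bids.

Before sampling anything, compare $W_{\dfs}$ with the expected welfare of the mixture in Lemma~\ref{lem:lp}. If $W_{\dfs}$ is at least as large, serve the average-bid DFS schedule. Otherwise sample $A$ by Lemma~\ref{lem:round} and run its lottery. The schedule always lies in $\cF(K)$. By~\eqref{eq:lottery}, expected priorities depend only on the marginals of $A$. So the auction's expected priority vector maximizes welfare over $\cX$, and Lemma~\ref{lem:vcg} applies. Each payment takes one more optimization.

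For the guarantee, take an optimal $\sigma\in\cF(K)$. Let $A_t$ consist of its first $t$ requests, with $t$ uniform in $[n-1]$. Then $\ell(S(A_t))\le K$ by~\eqref{eq:live}, and $\Pr[r\in A_t]=x_r(\sigma)$. Since $\sum_rx_r(\sigma)=n/2$, we get $\E[G(A_t)]=\opt(K)-B/2\ge0$.

Using $A_t$ with probability $\kappa/K$ and the empty set otherwise is admissible. Put $\alpha=\kappa/(2K)=\frac12-\frac LK$. By~\eqref{eq:lottery} and $B\ge\opt(K)$, the auction's expected welfare is at least
\[
\frac B2+\alpha\Bigl(\opt(K)-\frac B2\Bigr)\ \ge\ \frac{1+\alpha}{2}\,\opt(K).\qedhere
\]
\end{proof}

\section{Appendix for Section~\ref{sec:hard}: Hardness of Welfare Maximization}

We work with $\Phi=(n-1)W$. This is the sum, over all pairs of requests, of the bid of the earlier one.

\begin{proof}[Proof of Theorem~\ref{thm:nphard}]
Bin packing asks whether integers $a_1,\dots,a_s\in[C]$ fit into $d\le s$ bins of capacity $C$. It is NP-hard when $C$ is given in unary~\cite{gj}. Set $K=2C+1$, $\Gamma=32sd^2$, and $w=4\Gamma sd$. Create the following prompts, with distinct first tokens.
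\begin{itemize}
\item \emph{Frame} $f\in[2d-1]$ has length $C+1$ if $f$ is odd and $K$ if $f$ is even. It is submitted $w$ times, each with bid $\Gamma-f$.
\item \emph{Item} $i\in[s]$ has length $a_i$. It is submitted twice, with bids $2\Gamma$ and $0$.
\end{itemize}
An item \emph{straddles} a frame request if its high bid comes before that request and its zero bid after it. There are $p=s(2d-1)w$ pairs of an item and a frame request. Let $Y$ be the number of straddling pairs. For a schedule in $\cF(K)$, we split $\Phi$ into three parts.
\begin{enumerate}
\item No two frames can be live together, so the frames are served one after another. Pairs of frame requests contribute a fixed amount $\Phi_0$ if the order is $1,\dots,2d-1$, and at most $\Phi_0-w^2$ otherwise.
\item Pairs of item requests contribute between $0$ and $4\Gamma s^2\le\Gamma w/4$.
\item An item and a request of frame $f$ contribute $3\Gamma-f$ if the item straddles it. Otherwise they contribute $2\Gamma$, $2\Gamma-2f$, or $\Gamma-f$, the last only if the item's zero bid precedes its high bid. The total is at most $2\Gamma p+\Gamma Y$. If every item has its high bid first, the total is within $4dp\le\Gamma w/4$ of this bound.
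\end{enumerate}
Put $\Phi^*=\Phi_0+2\Gamma p+\Gamma sw-\Gamma w/4$.

Suppose that a packing exists. Serve the frames in order. Place the high bids of the items in bin $j$ just before frame $2j-1$, and their zero bids just after it. This schedule lies in $\cF(K)$ and has $Y=sw$, so $\Phi\ge\Phi^*$.

Conversely, suppose that a schedule in $\cF(K)$ has $\Phi\ge\Phi^*$. A wrong order of frames would give $w^2\le\Gamma Y\le\Gamma p<w^2$. So the frames are in order, and $Y\ge sw-w/2$. No item is live during a request of an even frame. Each item therefore straddles requests of at most one frame, and that frame is odd. The items' shortfalls from $w$ straddled requests sum to at most $w/2$. So every item has a frame, and each odd frame has a request straddled by all of its items. By~\eqref{eq:live}, these items have total length at most $K-(C+1)=C$. This gives a packing.

For the last claim, use capacity $K+\frac12$, $\Lambda=0$, $\delta=1/(2L)$, and $\eps=1/(nB)$. Lengths are integers, so the output lies in $\cF(K)$. Since $\Phi$ is an integer below $nB$, the output is optimal.
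\end{proof}

For the second lower bound we use a result of Dinur, Guruswami, Khot, and Regev. It is Lemmas~4.2 and~4.3 in the arXiv version of~\cite{dgkr}, with vertex weights removed by duplication as noted there. A set of vertices is \emph{independent} if it contains no hyperedge.

\begin{theorem}[\cite{dgkr}]\label{thm:dgkr}
For every integer $h\ge3$ and every $\gamma>0$, it is NP-hard to distinguish the following cases for an $h$-uniform hypergraph on a vertex set $V$.
\begin{itemize}
\item \textsc{Yes}: some independent set has size at least $(1-\frac1{h-1}-\gamma)|V|$.
\item \textsc{No}: every independent set has size at most $\gamma|V|$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:halfhard}]
Take $h=2c+1$, and let $e_1,\dots,e_E$ be the hyperedges. By taking disjoint copies we may assume $|V|\ge1/\gamma$. Put $\beta=h+1$, $K=\beta^{E+1}+|V|$, and $w=hE+|V|$.

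\textit{The tree.}
The root has length $0$. Below it, each vertex $v$ has a path called its \emph{spine}. For each hyperedge $e_i\ni v$, in increasing order of $i$, the spine has a node $\su_{v,i}$ of \emph{level} $i$ and length $\beta^i$. The spine ends in a node $\sz_v$ of length $1$.

Below $\sz_v$ is a \emph{group} of $w$ leaves of length $0$. One of them bids $1$ and the others bid $0$. Each $\su_{v,i}$ also has a leaf child, its \emph{probe}, with bid $0$ and length $K-(c+1)\beta^i+1$.

All numbers have polynomially many bits. The spine nodes of levels below $i$ have total length
\begin{equation}\label{eq:levels}
h\sum_{j=1}^{i-1}\beta^j=\beta^i-\beta.
\end{equation}
Hence all spines together have length at most $K$, and so does the prompt of each probe. In particular $L\le K$.

\textit{The \textsc{Yes} case.}
Let $U$ be a large independent set. Each level has at most $2c$ probes on the spines of $U$. Split them into at most $c$ \emph{front} probes and at most $c$ \emph{back} probes. Serve, in this order:
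\begin{enumerate}
\item the front probes by increasing level;
\item the positive bids in the groups of $U$, and then the rest of these groups;
\item the back probes by decreasing level;
\item the subtrees of the vertices outside $U$, in DFS order.
\end{enumerate}
Consider a front or back probe of level $i$. Apart from the root, the live nodes are that probe, at most $c$ spine nodes of level $i$, and spine nodes of lower levels. By~\eqref{eq:levels}, their length is at most $K$. In stage 2 only spine nodes contribute length, and in stage 4 only one path is live. So the schedule lies in $\cF(K)$. Each positive bid of $U$ precedes all $|V|(w-1)$ zero bids in groups. Since $w\ge1/\gamma$,
\[
\Phi\ \ge\ \Bigl(1-\frac1{h-1}-\gamma\Bigr)(1-\gamma)\,w|V|^2.
\]

\textit{The \textsc{No} case.}
Take any schedule in $\cF(K)$ and any position $t$. We claim that the vertices $v$ with $\sz_v$ live at $t$ form an independent set. Suppose instead that they contain $e_i$. Of the $2c+1$ probes of level $i$, some $c+1$ have positions at most $t$, or some $c+1$ have positions at least $t$. Among these $c+1$ positions, let $t'$ be the closest to $t$. Each of the corresponding nodes $\su_{v,i}$ is live at $t$ and at its own probe, hence also at $t'$. Together with the probe at $t'$, they have length $K+1$. This contradicts~\eqref{eq:live}.

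So at most $\gamma|V|$ of the nodes $\sz_v$ are live at once. Charge each intersecting pair of their live intervals to the interval that starts later. This shows that there are at most $\gamma|V|^2$ such pairs. Two groups contribute $w$ to $\Phi$ if their intervals are disjoint, and at most $2w$ otherwise. Pairs inside a group contribute at most $|V|w$ in total. Pairs involving a probe contribute at most $|V|hE\le|V|w$. Therefore
\[
\Phi\ \le\ w\Bigl(\frac{|V|^2}2+\gamma|V|^2+2|V|\Bigr)\ \le\ \Bigl(\frac12+3\gamma\Bigr)w|V|^2.
\]
For large $c$ and small $\gamma$, the ratio of this bound to the \textsc{Yes} bound is below $\frac12+\eta$. A $(\frac12+\eta)$-approximation would thus distinguish the two cases of Theorem~\ref{thm:dgkr}.
\end{proof}

\end{document}
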